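# Preserving Fisher Geometry Takes $(\log N)^{3/2}$ Latent Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Mardani, Lee, Zou and Lerman assess a latent space through the Fisher information (FI) and Fisher information rate (FIR) of its Gaussian smoothings. For an isometric encoding of flat data, compression from $D$ to $d$ dimensions shifts the normalized FI and FIR by exactly $D-d$. We determine how closely this baseline can be met for an arbitrary law on $N=e^n$ points. For $n^{3/2}\le d\le n^{3-\eta}$, a random projection meets it at all noise levels with error $O(n^{5/2}/d)$ in FI and $O(n^3/d)$ in FIR. Our main result is a lower bound that matches both rates up to a logarithm. It holds for nonlinear encoders chosen after seeing the data, from any family described by $N^{1-\eta}$ bits. In particular, improving on the error of a constant encoder requires exactly $d\gg(\log N)^{3/2}$, although $d\gg\log N$ suffices to preserve all distances.

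## 1 Introduction

A latent diffusion model denoises compressed codes in place of the data. Gu et al. [1] compare the two denoising problems through FI and FIR, and identify four sources of discrepancy: dimensional compression, tangential distortion, encoder curvature and manifold curvature. Their combined bound [1, Corollary B.11] controls

$$
\Big|\tau^2\big[\mathcal R(\text{data})-\mathcal R(\text{latent})\big]-(D-d)\Big|
$$

by the last three, where $\mathcal R$ is the FIR at noise variance $\tau$. Compression enters as the explicit shift $D-d$.

That bound concerns data localized to a ball of radius $O(\sqrt\tau)$. Their linear stability theorem [1, Theorem 3.3] likewise needs $\sqrt\tau$ to exceed the radius of the data. One might hope that a good encoder keeps the displayed quantity small for the whole law at every $\tau$. For $N$ points, the Johnson–Lindenstrauss lemma [2] offers a candidate: once $d\gg\log N$, there is an encoder with no curvature and vanishing distortion.

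We show that this many dimensions are not enough, and we determine how many are. Our contributions are:

1. **A Lower Bound for General Encoders.** We construct data for which every encoder that is too small to memorize them pays a further compression penalty (§3.1). No linearity, continuity, injectivity or normalization is assumed.
2. **A Matching Upper Bound.** A Gaussian random projection attains this penalty for every $N$-point law, uniformly in the noise level. The bound extends to manifold data (§3.2).
3. **Sharp Dimension Thresholds.** Nontrivial preservation begins at $d\asymp(\log N)^{3/2}$. Bounded FIR error, the scale considered in [1], takes $d=(\log N)^{3+o(1)}$ (§3.3).

Earlier work is discussed in Appendix A.

## 2 Background

**Fisher Geometry.** Let $\mu$ be a law on $\mathbb R^k$, and let $p_\tau$ be the density of $\mu_\tau=\mu*\mathcal N(0,\tau I)$. Following [1], set

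$$
\mathcal I(\mu_\tau)=\mathbb E_{p_\tau}|\nabla\log p_\tau|^2,\qquad \mathcal R(\mu_\tau)=-\frac{d}{d\tau}\mathcal I(\mu_\tau).
$$

The *denoising resistance* is the derivative in $\tau$ of the minimum mean squared error, $\mathrm{MMSE}=\tau k-\tau^2\mathcal I$.

**Mutual Information.** Put $s=1/\tau$ and $F_\mu(s)=I(X;\sqrt sX+G)$, where $X\sim\mu$ and $G$ is an independent standard Gaussian. The function $F_\mu$ is concave and nondecreasing, with $F_\mu(0)=0$ and $F_\mu'=\frac12\mathrm{MMSE}$ [3]. Hence the denoising resistance is $-2s^2F_\mu''$, and

$$
\tau\mathcal I(\mu_\tau)=k-2sF_\mu',\qquad \tau^2\mathcal R(\mu_\tau)=k-2(s^2F_\mu')'. \tag{1}
$$

**Conventions.** Throughout, $N\ge3$, $n=\log N$ and $\partial=s\,\frac{d}{ds}$. Constants $c,C>0$ may change from line to line. They depend at most on a fixed $\eta\in(0,1)$.

## 3 Analysis of Dimensional Compression via Fisher Information

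**Definition 3.1 (Compression Defects).** For a law $\mu$ on $\mathbb R^D$ and an encoder $E:\mathbb R^D\to\mathbb R^d$, let $\mu_Z=E_\#\mu$ and

$$
\Delta_{\mathcal I}=\sup_{\tau>0}\Big|\tau\big[\mathcal I(\mu_\tau)-\mathcal I(\mu_{Z,\tau})\big]-(D-d)\Big|,
$$

$$
\Delta_{\mathcal R}=\sup_{\tau>0}\Big|\tau^2\big[\mathcal R(\mu_\tau)-\mathcal R(\mu_{Z,\tau})\big]-(D-d)\Big|.
$$

With $f=F_\mu-F_{\mu_Z}$, equation (1) gives

$$
\Delta_{\mathcal I}=2\sup|\partial f|,\qquad \Delta_{\mathcal R}=2\sup|\partial f+\partial^2f|,\qquad \sup|s^2f''|\le\tfrac32\Delta_{\mathcal R}. \tag{2}
$$

For the last bound, integrate $|(s^2f')'|\le\Delta_{\mathcal R}/2$ from zero to get $|2sf'|\le\Delta_{\mathcal R}$.

### 3.1 A Lower Bound for General Encoders

A family $\mathcal E$ of encoders has *complexity at most $b$* if there are at most $e^b$ maps such that each member of $\mathcal E$ is within $1/N$ of one of them, uniformly on the ball of radius $2$. This includes any family described by $b$ bits. A network with $p$ parameters in $[-R,R]$, whose output is $L$-Lipschitz in the parameters, has complexity $O(p\log(2+pRLN))$.

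**Theorem 3.2 (Unavoidable Compression Penalty).** *Fix $\eta\in(0,1)$ and let $N$ be sufficiently large. Let $d\le n^4$ and $D\ge C\max\{d,n^{3/2}\}$. Let $\mathcal E$ be a family of encoders $\mathbb R^D\to\mathbb R^d$ of complexity at most $N^{1-\eta}$. There is a law $\mu$ on at most $N$ points of the ball of radius $2$ such that every $E\in\mathcal E$ satisfies*

$$
\Delta_{\mathcal I}\ge\frac{c}{\sqrt\ell}\min\Big\{n,\frac{n^{5/2}}d\Big\},\qquad
\Delta_{\mathcal R}\ge\frac c\ell\min\Big\{n^{3/2},\frac{n^3}d\Big\},
$$

*where $\ell=\log(2+d/n^{3/2})$. The second bound also holds for the largest difference between the data and latent denoising resistances.*

One law defeats the entire family, so the encoder may be selected with full knowledge of $\mu$. The proof is in Appendix B.4–B.6.

### 3.2 Stability under Random Projections

**Theorem 3.3 (Global Stability).** *Let $\mu$ be any law on at most $N$ points of $\mathbb R^D$. Every encoder satisfies $\Delta_{\mathcal I}\le Cn$ and $\Delta_{\mathcal R}\le Cn^{3/2}$. If $E$ is a $d\times D$ matrix with independent $\mathcal N(0,1/d)$ entries, then*

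$$
\mathbb E\Delta_{\mathcal I}\le C\Big(\frac{n^{5/2}}d+\frac{n^{1+\eta}}{\sqrt d}\Big),\qquad
\mathbb E\Delta_{\mathcal R}\le C\Big(\frac{n^3}d+\frac{n^{3/2+\eta}}{\sqrt d}\Big).
$$

The first terms dominate when $d\le n^{3-2\eta}$. There is no assumption on the weights, diameter or separation of the points. The proof is in Appendix B.1–B.2.

**Corollary 3.4 (Manifold Data).** *Let $\mu$ be supported on a subset of the unit ball that has an $r$-net of size at most $(A/r)^m$ for every $r\le1$, where $A\ge3$ and $m\ge1$. Let $d\le D$ and $\tau_0\le1$, and set $n=m\log(AD/\tau_0)$. Some linear encoder satisfies the FIR bound of Theorem 3.3, with the supremum restricted to $\tau\ge\tau_0$.*

### 3.3 Dimension Thresholds

Take $D=\lceil n^5\rceil$. Let $\mathcal E$ be any family of complexity at most $N^{1-\eta}$ that contains the linear maps of norm at most $3\sqrt D$. These maps alone have complexity polynomial in $n$, and the Gaussian matrix is one of them with probability at least $8/9$. The two theorems then determine the latent dimension needed for the worst $N$-point law.

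| Requirement | Latent dimension |
|---|---|
| Distances preserved within $1+o(1)$ (known [2, 4]) | $d/n\to\infty$ |
| $\Delta_{\mathcal I}=o(n)$, or $\Delta_{\mathcal R}=o(n^{3/2})$ | $d/n^{3/2}\to\infty$ |
| $\Delta_{\mathcal R}\le n$ | $d=n^{2+o(1)}$ |
| $\Delta_{\mathcal I}\le1$ | $d=n^{5/2+o(1)}$ |
| $\Delta_{\mathcal R}\le1$ | $d=n^{3+o(1)}$ |

The second row has no logarithmic loss. For $n\ll d\le n^{3/2}$, linear near-isometries of the support exist, yet every encoder in $\mathcal E$ has defects of the largest possible order.

**Geometric Interpretation.** The following heuristic explains the exponents. A random set of $e^n$ points becomes decodable near $s\asymp n$, within a window of width $\sqrt n$. In $d$ dimensions the mutual information must bend away from a straight line by about $s^2/d$. This moves the transition by $n^2/d$, which equals the window width at $d=n^{3/2}$.

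Rescaling the latents can put one transition back, but not two. An encoder could also imitate the last transition by quantizing its input. Our example therefore has three transitions. Most of the proof consists of showing that no other imitation is possible.

## 4 Conclusions

For general data, compression costs more than the shift $D-d$. The additional FIR cost is of order $\min\{n^{3/2},n^3/d\}$ for $d\le n^{3-\eta}$, up to the factor $\ell$. In the worst case, training a non-memorizing encoder gains at most this factor over a random projection.

We do not know whether $\ell$ can be removed, and we make no claim about encoders large enough to memorize the data. As in [1], the two laws are compared at equal noise levels. The results concern these population diagnostics and do not bound the sample quality of a trained model.

## References

[1] J. Gu, M. Mardani, W. Lee, D. Zou, G. Lerman. Understanding latent diffusability via Fisher geometry. arXiv:2604.02751.

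[2] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

[3] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[4] K. G. Larsen, J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.

[5] G. Aishwarya, D. Li. The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664.

[6] G. Reeves, H. Pfister. The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. arXiv:1607.02524.

[7] J. Barbier, M. Dia, N. Macris, F. Krzakala. The mutual information in random linear estimation. arXiv:1607.02335.

[8] G. Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

[9] N. Merhav, D. Guo, S. Shamai. Statistical physics of signal estimation in Gaussian noise. *IEEE Trans. Inf. Theory*, 2010.

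[10] A. Dytso, R. Bustin, D. Tuninetti, N. Devroye, H. V. Poor, S. Shamai. On the minimum mean $p$-th error in Gaussian noise channels and its applications. arXiv:1607.01461.

[11] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[12] Y. Gao, Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.

[13] S. Verdú. Spectral efficiency in the wideband regime. *IEEE Trans. Inf. Theory*, 2002.

[14] Y. Polyanskiy, H. V. Poor, S. Verdú. Minimum energy to send $k$ bits through the Gaussian channel with and without feedback. *IEEE Trans. Inf. Theory*, 2011.

[15] S. Korada, A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inf. Theory*, 2011.

[16] G. Paouris, P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.*, 2018.

[17] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

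[18] M. Payaró, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.

[19] G. Reeves, H. Pfister, A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*, 2018.

[20] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[21] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.

[22] M. Costa. A new entropy power inequality. *IEEE Trans. Inf. Theory*, 1985.

# Appendix

Appendix A discusses earlier work. Appendix B proves the upper bounds and then the lower bound.

## A Related Works

The defects of Definition 3.1 are global versions of the quantities in [1]. Dimension reduction for distances is settled by [2, 4]. Aishwarya and Li [5] proved that contractions decrease Gaussian-smoothed entropy, which compares values of $F_\mu$ rather than its derivatives. For random projections, [6, 7] compute the limiting mutual information of product priors, and [8] bounds its gap to channel capacity. We know of no earlier sharp bound on the dimension needed to preserve FI or FIR, even for linear encoders.

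The jump in the MMSE of a random code is classical [9]. Its width is studied in [10], and Xun and Price [11] use its narrowness to prove sampling lower bounds. Gao and Jiao [12] show that the largest denoising resistance in $\mathbb R^k$ has order $k^{3/2}$, and that the denoiser is regular on a relative noise scale $k^{-1/2}$. Lemma B.2 and the first assertion of Theorem 3.3 are analogues with $\log N$ in place of $k$.

The two scales in the heuristic of §3.3 come from wideband communication [13, 14]. A capacity bound alone does not give Theorem 3.2, because our encoders have no power constraint.

We also borrow several techniques. Row replacement is Lindeberg's method, as in [15]. Lemma B.3 uses Ehrhard's inequality in the manner of [16], and Lemma B.4 is a soft-covering argument in the manner of [17]. The main new step is the rigidity argument of Lemma B.5 and Proposition B.6.

## B Supplementary Derivations and Proofs

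### B.1 Posterior Replicas

Let $U$ take at most $N$ values with probabilities $p_u$, and put $X=x_U$ and $Y=\sqrt sX+G$. Draw $U_1,\dots,U_4$ independently from the posterior given $Y$. Each $(U_a,Y)$ has the law of $(U,Y)$. Write $X_a=x_{U_a}$, $V=X_1-X_2$ and $V'=X_3-X_4$, and let $\phi$ be the standard Gaussian density. Note that $\partial F=\frac14\mathbb E[s|V|^2]$.

**Lemma B.1 (Replica distances).** *For $q\ge2$,*

$$
\mathbb E|\sqrt sV|^q\le C_qn^{q/2},\qquad \int_0^\infty\mathbb E|\sqrt sV|^q\,\frac{ds}s\le C_qn^{q/2}.
$$

**Lemma B.2 (Derivatives in the noise level).** *Let $\varphi$ be a fixed function of $U_1,\dots,U_4$. For $0\le j\le3$ and $i\in\{0,1,2\}$,*

$$
\big|\partial^j\,\mathbb E[s^i\varphi]\big|\le Cn^{j/2}\|s^i\varphi\|_2.
$$

*Proof of Lemma B.1.* The output density dominates the geometric mean of any two of its summands. Therefore

$$
\mathbb P(U_1=u,U_2=v)\le\sqrt{p_up_v}\,e^{-s|x_u-x_v|^2/8},\qquad \sum_{u,v}\sqrt{p_up_v}\le N.
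$$

Since $Ne^{-t/8}\le e^{-t/16}$ for $t\ge16n$, the event $s|V|^2>16n$ contributes $O_q(1)$ to both quantities. On its complement the first bound is immediate. The second follows from $\int\mathbb E[s|V|^2]\,ds/s=4F(\infty)\le4n$. ∎

*Proof of Lemma B.2.* By Leibniz's rule and rescaling, it suffices to treat $i=0$ at $s=2$. Write $s=1+b^2$. Observing $Y$ is equivalent to observing

$$
Y^0=X+G^0,\qquad Y^1=bv_U+G^1,\qquad\text{where } v_u=x_u-\mathbb E[X\mid Y^0].
$$

Put $\rho_b(u)=p_u\phi(y^0-x_u)\phi(y^1-bv_u)$. The joint density of the replicas and observations is

$$
Q_b=\prod_{a=1}^4\rho_b(u_a)\Big/\Big(\sum_u\rho_b(u)\Big)^3.
$$

We have $\partial_b^l\rho_b(u)=W_l(u)\rho_b(u)$, where

$$
W_l(u)=|v_u|^l\,\mathrm{He}_l\big(\langle v_u,y^1-bv_u\rangle/|v_u|\big)
$$

and $\mathrm{He}_l$ is the Hermite polynomial. The noise $G^1$ is independent of $v_U$. Jensen's inequality and Lemma B.1 thus give $\|W_l(U)\|_q\le C_{l,q}n^{l/2}$. The same bound holds for $W_l(U_a)$ and for $\mathbb E[W_l(U)\mid Y^0,Y^1]$.

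The ratio $\partial_b^jQ_b/Q_b$ is a fixed linear combination of products of these variables, with indices $l$ summing to $j$. By Hölder's inequality its $L^2$ norm is at most $Cn^{j/2}$. The Gaussian tails justify differentiating under the integral. Cauchy–Schwarz and the chain rule at $b=1$ finish the proof. ∎

### B.2 Proof of Theorem 3.3 (Global Stability)

The two lemmas give $|\partial^jF|\le Cn^{(j+1)/2}$ for $1\le j\le4$ and every law on at most $N$ points. By (2), this proves the deterministic bounds. It also proves the whole theorem when $d\le Cn$, so assume $d\ge Cn$ with $C$ large.

For $A\succeq0$ let $\mathbf F(A)=I(X;A^{1/2}X+G)$, and let $\Sigma$ be the posterior covariance of $X$. The gradient and Hessian formulas [18, 19] state that, for symmetric $B$,

$$
D\mathbf F(A)[B]=\tfrac12\mathbb E\operatorname{tr}(B\Sigma)=\tfrac14\mathbb E\langle V,BV\rangle,
$$

$$
D^2\mathbf F(A)[B,B]=-\tfrac12\mathbb E\operatorname{tr}(B\Sigma B\Sigma)=-\tfrac18\mathbb E\langle V,BV'\rangle^2.
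$$

For finitely supported $X$, these extend continuously to singular $A$. Write the rows of $E$ as $g_i^\top/\sqrt d$, so that $f(s)=\mathbf F(sI)-\mathbf F(sE^\top E)$.

**Step 1: Lower Bounds on Distances.** Let $\lambda(A)$ be the minimum of $\langle v,Av\rangle/|v|^2$ over nonzero differences $v$ of support points. Put

$$
A_i=\frac1d\sum_{l<i}g_lg_l^\top+\frac{d-i}dI,\qquad 1\le i\le d.
$$

For $i\le d/2$ we have $\lambda(A_i)\ge\frac12$. The other $A_i$, and $E^\top E$, contain at least $k=\lfloor d/2\rfloor\ge4n$ Gaussian terms. The bound $\mathbb P(\chi_k^2\le tk)\le(et)^{k/2}$ and a union bound over $N^2$ pairs give $\mathbb P(\lambda\le tk/d)\le(e^2t)^{k/2}$. Hence, for any fixed $q$ and $d\ge C_qn$,

$$
\mathbb E\lambda(A_i)^{-q}\le C_q,\qquad \mathbb E\lambda(E^\top E)^{-q}\le C_q. \tag{3}
$$

**Step 2: The Mean.** Let $B_i=(g_ig_i^\top-I)/d$ and $A_{i,t}=A_i+I/d+tB_i$ for $0\le t\le1$. These $d$ segments form a path from $I$ to $E^\top E$. The matrix $B_i$ is centered and independent of $A_{i,0}$, so Taylor's formula gives

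$$
\mathbb Ef(s)=\frac18\sum_{i=1}^d\int_0^1(1-t)\,\mathbb E\big[s^2\langle V,B_iV'\rangle^2\big]\,dt. \tag{4}
$$

Here the replicas belong to the channel with matrix $sA_{i,t}$.

Realize that channel as two observations with independent noises and matrices $sA_i$ and $s(A_{i,t}-A_i)\succeq0$. Let $\hat X$ be the posterior mean given the first. Given $E$, each $(X_a,\hat X)$ has the law of $(X,\hat X)$, and this law depends only on $A_i$. Thus $X_a-\hat X$ is independent of $g_i$, and

$$
s^4\,\mathbb E\langle g_i,X_a-\hat X\rangle^8=105\,s^4\,\mathbb E|X-\hat X|^8\le Cn^4.
$$

The last step uses Jensen's inequality, Lemma B.1 for $A_i^{1/2}X$, and (3).

Write $V$ and $V'$ as differences of the vectors $X_a-\hat X$. Hölder's inequality gives $\mathbb E[s^4\langle V,B_iV'\rangle^4]\le Cn^4/d^4$. Applying Lemma B.2 to (4), conditionally on $E$, we obtain

$$
\sup_s|\partial^j\mathbb Ef|\le Cn^{2+j/2}/d,\qquad j=1,2. \tag{5}
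$$

**Step 3: Fluctuations.** For a $d\times D$ matrix $B$, the gradient formula gives

$$
D_E\,\mathbf F(sE^\top E)[B]=\tfrac s2\,\mathbb E\langle EV,BV\rangle. \tag{6}
$$

Fix $E$. The vectors $G_a=Y-\sqrt sEX_a$ are standard Gaussian, and $\sqrt sEV=G_2-G_1$. Therefore

$$
\|s\langle EV,BV\rangle\|_2\le\|B^\top(G_2-G_1)\|_4\,\|\sqrt sV\|_4\le C\|B\|_F\,\lambda(E^\top E)^{-1/2}\|\sqrt sEV\|_4.
$$

For $q\ge4$ and $j\le3$, Lemma B.2 and the integral bound of Lemma B.1 now yield

$$
\int_0^\infty\|\nabla_E\,\partial^jf\|_F^q\,\frac{ds}s\le C_q\,n^{q(j+1)/2}\lambda(E^\top E)^{-q/2}.
$$

Put $\zeta_j=\partial^j(f-\mathbb Ef)$. For functions of a standard Gaussian vector, $\mathbb E|\zeta-\mathbb E\zeta|^q\le C_q\mathbb E|\nabla\zeta|^q$ [20]. With (3), this gives

$$
\mathbb E\int_0^\infty|\zeta_j|^q\,\frac{ds}s\le C_q\big(n^{(j+1)/2}/\sqrt d\big)^q.
$$

In particular $\inf|\zeta_j|=0$ almost surely, so $\sup|\zeta_j|^q\le q\int|\zeta_j|^{q-1}|\zeta_{j+1}|\,ds/s$. By Hölder's inequality,

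$$
\mathbb E\sup_s|\zeta_j|\le C_q\,n^{(j+1)/2+1/(2q)}/\sqrt d,\qquad j=1,2.
$$

Choose $q\ge\max\{4,1/(2\eta)\}$ and combine this with (5) and (2). ∎

### B.3 Proof of Corollary 3.4

We use [1, Lemma B.9], with the constant displayed in its proof. It says that if a law on $\mathbb R^k$ lies in a ball of radius $L\sqrt\tau$, and each point is moved by at most $a\sqrt\tau$ with $a\le1$, then $\tau^2\mathcal R$ changes by at most $C(k+L^4)a$.

Round $\mu$ to a net of radius $\frac13(\tau_0/D)^4$. The net has at most $e^{4n}$ points. Theorem 3.3 and Markov's inequality give a matrix of norm at most $3\sqrt D$ that satisfies the required bound for the rounded law. For $\tau\ge\tau_0$, the cited lemma applies in both spaces with $L=3\sqrt{D/\tau_0}$ and $a=(\tau_0/D)^{7/2}$. Undoing the rounding therefore costs at most $C/d$. ∎

### B.4 Three-Class Random Codes

We turn to Theorem 3.2. Appending zero coordinates to an encoder does not change $f$, so assume $n^{3/2}\le d\le n^4$.

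**The Construction.** For $j=1,2,3$ let

$$
\alpha_j=1-(4-j)\eta/4,\qquad N_j=\lfloor N^{\alpha_j}\rfloor,\qquad a_j=\log(3N_j).
$$

For large $N$ we have $n/4\le a_j\le n$ and $\sum N_j\le N$. The label $U$ is drawn by choosing a class $j$ uniformly and then one of its $N_j$ labels uniformly. Write $a_U=\log(1/p_U)$, which equals $a_j$ on class $j$. The entropy of $U$ is $\bar a=(a_1+a_2+a_3)/3$.

Given a finitely supported law $\nu$, draw independent codewords $z_u\sim\nu$. Let $\bar F_\nu(s)$ be the mutual information between $U$ and $\sqrt sz_U+G$, averaged over the code.

The data will be such a code drawn from $\gamma$, the uniform law on $\{\pm\sqrt{2/D}\}^D$. A fixed encoder $E$ turns it into a code drawn from $E_\#\gamma$. We must therefore separate $\bar F_\gamma$ from $\bar F_\nu$ for every $\nu$ on $\mathbb R^d$.

**Notation.** Set $a_0=-\infty$ and $a_4=\infty$. For $0\le j\le3$ put

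$$
w_j=1-j/3,\qquad \beta_j=w_j\log(1/w_j),\qquad J_j=(a_j+\sqrt n,\ a_{j+1}-\sqrt n),
$$

with $\beta_3=0$. Define

$$
\psi(v)=\frac13\sum_{j=1}^3\min(v,a_j),\qquad \Psi=\psi+\beta_j\ \text{ on }(a_j,a_{j+1}).
$$

Thus $\psi$ has slope $w_j$ on $(a_j,a_{j+1})$. Let $K=K_0\sqrt\ell$ and $h=K\sqrt n=o(n)$. The constant $K_0$ is large, and $N$ is large in terms of it. Until Appendix B.6, the constants $c,C$ do not depend on $K_0$.

For $Z\sim\nu$ and $Y=\sqrt sZ+G$, define the information density and its conditional mean:

$$
\imath_s(z;y)=\log\frac{\phi(y-\sqrt sz)}{\int\phi(y-\sqrt sz')\,\nu(dz')},\qquad \imath_s=\imath_s(Z;Y),\qquad k_z(s)=\mathbb E[\imath_s\mid Z=z].
$$

The function $k_z$ is a relative entropy between two channel outputs. It vanishes at zero and is nondecreasing by data processing.

If $A$ is an event determined by the input, and $F_A$ is the mutual information of the input conditioned on $A$, then

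$$
0\le\mathbb E[\imath_s\mid A]-F_A(s)\le\log\frac1{\mathbb P(A)}. \tag{7}
$$

Indeed, the middle expression is the relative entropy of the conditioned output with respect to the original output.

**Lemma B.3 (Dimension-free concentration).** *For all $s$ and all $z$ in the support of $\nu$,*

$$
\big|\mathbb E[\psi(\imath_s)\mid Z=z]-\psi(k_z(s))\big|\le C\sqrt n.
$$

*If $a_j+h/2\le k_z(s)\le a_{j+1}-h/2$, the bound improves to $C\sqrt ne^{-cK^2}$, and $\mathbb P(\imath_s\notin J_j\mid Z=z)\le Ce^{-cK^2}$.*

**Lemma B.4 (Information in a random code).** *Take $Z=z_U$, and let $\jmath_s$ be the information density of $(U,Y)$ given the code. Put $\xi=\min(\imath_s,a_U)-\jmath_s$. For every event $A$ and every $0\le j\le3$,*

$$
|\mathbb E[\xi;A]|\le C\big(\mathbb P(A)\log n+n^{-10}\big),\qquad
|\mathbb E\xi+\beta_j|\le C\big(\mathbb P(\imath_s\notin J_j)\log n+n^{-10}\big).
$$

*Proof of Lemma B.3.* Condition on $Z=z$, and write $\imath=\imath_s$, $k=k_z(s)$ and $b=\max(k,n)$. Then

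$$
\imath=-\log\int\exp\big(\sqrt s\langle G,z'-z\rangle-s|z'-z|^2/2\big)\,\nu(dz')
$$

is concave in $G$. We may assume it is not constant. Since $\mathbb Ee^{-\imath}=1$, we have $\mathbb P(\imath<-u)\le e^{-u}$. Hence a median $m$ of $\imath$ satisfies $-1\le m\le2(k+1)$.

Ehrhard's inequality [21] says that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets, where $\Phi$ is the normal distribution function. Thus $R(v)=\Phi^{-1}(\mathbb P(\imath\ge v))$ is concave. It is nonnegative at $m$ and nonpositive to the right of $m$.

For $t>0$ and $u=t+b$, we have $R(-u)\ge\sqrt u$ and $m+u\le4u$. Concavity gives

$$
R(m-t)\ge\frac t{4\sqrt u},\qquad R(m+t)\le-\frac t{4\sqrt u}.
$$

Integrating these tail bounds gives $|k-m|\le C\sqrt b$, and therefore

$$
\mathbb P(|\imath-k|\ge t)\le Ce^{-ct^2/(t+b)}.
$$

Let $a\in\{a_1,a_2,a_3\}$. For $t\ge|k-a|/2$ we have $b\le n+2t$, so in this range $b$ may be replaced by $n$. Both expectation bounds follow from

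$$
0\le\min(k,a)-\mathbb E\min(\imath,a)\le\int_{|k-a|}^\infty\mathbb P(|\imath-k|\ge t)\,dt.
$$

Under the second hypothesis, leaving $J_j$ on the side of $a$ requires $|\imath-k|\ge|k-a|/2\ge h/4$. This gives the probability bound. ∎

*Proof of Lemma B.4.* Write $a=a_U$, $\imath=\imath_s$ and $S=\sum_{u\ne U}p_ue^{\imath_s(z_u;Y)}$. Direct calculation gives

$$
\xi=\log(e^{\imath-a}+S)-(\imath-a)_+.
$$

The label $U$ is independent of $(Z,Y)$. Given $(U,Y)$, the other codewords are independent with law $\nu$, and are independent of $\imath$. Weighting $\nu$ by $e^{\imath_s(\cdot;Y)}$ gives the posterior of $Z$. In particular, $\mathbb ES\le1$.

**Step 1: Tails.** Since $\xi\le\log(1+S)$, we have $\mathbb P(\xi>t)\le2e^{-t}$. The event $\xi<-t$ requires both $\imath<a-t$ and $S<e^{-t}$.

Condition on $(U,Y)$ and let $\omega$ be the probability that $\imath<a-t$. Keep only the terms of $S$ in the class of $U$ with $\imath_s(z_u;Y)<a-t$. They are independent, each is at most $e^{-t}$, and their sum has mean at least $\omega/4$. If $\omega>8e^{-t}$, Chebyshev's inequality gives $\mathbb P(S<e^{-t})\le16e^{-t}/\omega$. In either case $\mathbb P(\xi<-t)\le16e^{-t}$. Truncating at $10\log n$ proves the first claim.

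**Step 2: The Typical Value.** Let $\vartheta=\mathbb P(\imath\notin J_j)$. Put $\xi^0=0$ if the class of $U$ is at most $j$, and $\xi^0=\log w_j$ otherwise. Then $\mathbb E\xi^0=-\beta_j$.

Suppose $\imath\in J_j$. In the first case, $0\le\xi\le Se^{-\sqrt n}$. In the second, $e^\xi=S+O(e^{-\sqrt n})$, and we split $S$ into three parts.

- The terms with $\imath_s(z_u;Y)\notin J_j$ have total mean at most $\vartheta$.
- Any remaining term of class at most $j$ exceeds $e^{\sqrt n}$. Such a term occurs with probability at most $e^{-\sqrt n}$.
- The other terms are each at most $e^{-\sqrt n}$. Given $(U,Y)$, their sum has mean $(w_j-p_U)\mathbb P(\imath\in J_j\mid Y)$ and variance at most $e^{-\sqrt n}$.

Hence $\mathbb E\min(1,|\xi-\xi^0|)\le C(\vartheta+e^{-\sqrt n/2})$. Truncating at $10\log n$ and using Step 1 proves the second claim. ∎

### B.5 Rigidity of the Three Transitions

Define three windows and a seminorm by

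$$
T_j=\{a_j+ih:\ i=\pm1,\pm2,\pm4,\pm5\},\qquad \|g\|_*=\max_{j}\ \min_{L\text{ affine}}\ \max_{T_j}|g-L|.
$$

Let $T=T_1\cup T_2\cup T_3$. The eight points $a_j\pm4h$ and $a_j\pm5h$ with $j=1,2$ are called *outer*.

The chord of $g$ over $[u,v]$ has intercept $\iota_g(u,v)=(vg(u)-ug(v))/(v-u)$. Consider the linear functional

$$
\Lambda(g)=\sum_{j=1}^3\big[\iota_g(a_j+h,a_j+2h)-\iota_g(a_j-2h,a_j-h)\big].
$$

Each summand vanishes on affine functions, and $\beta_0=\beta_3=0$. Therefore

$$
|\Lambda(g)|\le C\frac nh\|g\|_*,\qquad \Lambda(\Psi)=\bar a. \tag{8}
$$

Let $\mathcal C$ be the set of bounded, continuous, concave, nondecreasing functions on $[0,\infty)$ that vanish at zero. Each $g\in\mathcal C$ can be written as $g(s)=\int\min(s/r,1)\,\pi_g(dr)$, where $\pi_g(dr)=-r\,g''(dr)$ has total mass $\sup g$. The value of $\Lambda$ on $s\mapsto\min(s/r,1)$ lies in $[0,1]$, and it is zero unless $r\in\Omega=\bigcup_j(a_j-2h,a_j+2h)$. Thus

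$$
\Lambda(g)\le\pi_g(\Omega)\le\sup g\qquad(g\in\mathcal C). \tag{9}
$$

**Lemma B.5 (Near equality).** *There is $\kappa\in(0,\frac14)$, depending only on $\eta$, with the following property. Suppose $n\ge1/\kappa$, $h\le\kappa n$, and $g\in\mathcal C$ satisfies $\Lambda(\psi\circ g)\ge\bar a-\kappa n$. Then for every outer point $s\in(a_j,a_{j+1})$,*

$$
a_j+h\le g(s)\le a_{j+1}-h.
$$

*Proof.* Suppose there is a sequence of counterexamples with $\kappa\to0$. Put $g_j=\min(g,a_j)$. By (9), $\Lambda(g_j)\le a_j$ for each $j$, so the hypothesis forces

$$
\pi_{g_j}(\Omega)\ge a_j-3\kappa n,\qquad \pi_{g_j}(\Omega^c)\le3\kappa n.
$$

Along a subsequence, $g_j(ny)/n$ therefore converges uniformly to a piecewise linear function $\varphi_j(y)$. Its corners lie in $\{\alpha_1,\alpha_2,\alpha_3\}$, its maximum is $\alpha_j$, and $\varphi_j=\min(\varphi_3,\alpha_j)$.

The first point at which $\varphi_3$ reaches $\alpha_j$ is a corner of $\varphi_j$. These three points are strictly increasing in $j$, so they are $\alpha_1,\alpha_2,\alpha_3$ in that order. Hence $\varphi_3(y)=y$ on $[0,\alpha_3]$. By concavity, the slopes of $g$ tend to $1$ uniformly on $[a_1/2,(a_2+a_3)/2]$.

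For $j=1,2$, the function $g$ thus crosses $a_j$ at a point $r_j=a_j+o(n)$. There $\pi_{g_j}$ has an atom of mass $a_j+o(n)$. This exceeds $3\kappa n$, so $r_j\in\Omega$, and hence $|r_j-a_j|<2h$. The outer points of $T_j$ are then at distance at least $2h$ from $r_j$, and the slope of $g$ is eventually at least $\frac12$. The conclusion holds far along the sequence, a contradiction. ∎

**Proposition B.6 (No $d$-dimensional law reproduces the transitions).** *For every finitely supported $\nu$ on $\mathbb R^d$,*

$$
\varepsilon:=\|\bar F_\nu-\Psi\|_*+\sqrt ne^{-cK^2}+n^{-10}\ \ge\ c_1\frac{n^2}d,
$$

*where $c$ is the constant of Lemma B.3 and $c_1>0$ depends only on $\eta$.*

*Proof.*

**Step 1: Most Curves $k_z$ Are Nearly Concave.** Fix three points of $T\cup\{0\}$. Let $A$ be the set of $z$ for which $k_z$, at the middle point, lies more than $\sqrt n$ below its chord through the other two. Averaging over $A$, and using (7) and the concavity of $F_A$, gives $\nu(A)\le e^{-\sqrt n}$.

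Call $z$ *regular* if it belongs to none of these sets. Irregular points have total mass at most $Ce^{-\sqrt n}$. For regular $z$, let $g_z$ be the least concave majorant of the values of $k_z$ on $T\cup\{0\}$, continued as a constant. Then $g_z\in\mathcal C$, and $0\le g_z-k_z\le\sqrt n$ on $T$.

Let $\mathcal G$ be the set of regular $z$ with $\Lambda(\psi\circ g_z)\ge\bar a-\kappa n$, and put $\theta=1-\nu(\mathcal G)$. By Lemma B.5, the second part of Lemma B.3 applies whenever $z\in\mathcal G$ and $s\in(a_j,a_{j+1})$ is outer.

**Step 2: The Mass $\theta$ Is Small.** Split $\bar F_\nu=P+B$, where

$$
P(s)=\mathbb E[\jmath_s;z_U\in\mathcal G],\qquad B(s)=\mathbb E[\jmath_s;z_U\notin\mathcal G].
$$

For a fixed code, let $\lambda$ be the probability that $z_U\in\mathcal G$, and let $F_{\rm sub}$ be the mutual information conditioned on this event. Define $P_0=\mathbb E[\lambda F_{\rm sub}]$, which belongs to $\mathcal C$. Apply (7) to the code, and use

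$$
\lambda\log(1/\lambda)\le1-\lambda,\qquad \lambda F_{\rm sub}\le\sum_{u:\,z_u\in\mathcal G}p_u\log(1/p_u).
$$

Averaging over the code gives

$$
|P-P_0|\le\theta,\qquad \sup P_0\le(1-\theta)\bar a.
$$

Let $B_0\in\mathcal C$ be the $\nu$-integral of $\psi\circ g_z$ over the regular $z\notin\mathcal G$. Since $U$ is independent of $(Z,Y)$, Lemmas B.3 and B.4 give

$$
B=B_0+O(\theta\sqrt n+n^{-10})\quad\text{on }T.
$$

By the definition of $\mathcal G$, we have $\Lambda(B_0)\le\theta(\bar a-\kappa n)$. Now (8) and (9) yield

$$
\bar a-C\frac nh\varepsilon\ \le\ \Lambda(\bar F_\nu)\ \le\ \bar a-\kappa\theta n+C\frac nh\big(\theta\sqrt n+n^{-10}\big).
$$

For large $K_0$ this implies

$$
\theta h\le C\varepsilon. \tag{10}
$$

If $\theta>\frac12$, then $\varepsilon\ge c\sqrt n\ge cn^2/d$ and we are done. We may therefore assume $\theta\le\frac12$, and also $\varepsilon\le n$.

Since $B_0\in\mathcal C$ is bounded by $\theta n$, its slope on the windows is $O(\theta)$. Hence $\|B\|_*\le C\varepsilon$, and

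$$
\|P_0-\Psi\|_*\le C\varepsilon. \tag{11}
$$

**Step 3: The Information of $\mathcal G$ Is Nearly Linear.** Let $F_{\mathcal G}$ be the mutual information of $\nu$ conditioned on $\mathcal G$. The function $e(s)=F_{\mathcal G}(s)-s$ is concave.

At an outer point $s\in(a_j,a_{j+1})$ we have $\mathbb P(\imath_s\notin J_j)\le\theta+Ce^{-cK^2}$. Lemmas B.3 and B.4, together with (10), give

$$
P_0(s)=\int_{\mathcal G}\psi(k_z(s))\,\nu(dz)+\beta_j+O(\varepsilon).
$$

For $z\in\mathcal G$, the numbers $k_z(s)$ and $s$ lie in the same linear piece of $\psi$. By (7),

$$
P_0(s)=(1-\theta)\big[\psi(s)+w_je(s)\big]+\beta_j+O(\varepsilon). \tag{12}
$$

Combine this with (11) and $\|\theta\psi\|_*\le C\theta h$. For $j=1,2$ we obtain an affine function $L_j$ such that

$$
\begin{aligned}
w_{j-1}e&=L_j+O(\varepsilon)&&\text{at }a_j-5h,\ a_j-4h,\\
w_je&=L_j+O(\varepsilon)&&\text{at }a_j+4h,\ a_j+5h.
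\end{aligned} \tag{13}
$$

Let $\sigma_j^-$ and $\sigma_j^+$ be the chord slopes of $e$ over these left and right pairs. By concavity, every chord slope of $e$ between outer points lies in $[\sigma_2^+,\sigma_1^-]$. We bound both ends.

From (13) with $j=1$,

$$
\sigma_1^-=\tfrac23\sigma_1^++O(\varepsilon/h)\le\tfrac23\sigma_1^-+O(\varepsilon/h),
$$

so $\sigma_1^-\le C\varepsilon/h$.

The other bound uses the third class. By (11), the chord slope of $P_0$ drops by $\frac13+O(\varepsilon/h)$ across $T_3$. Since $P_0$ is nondecreasing and concave, its chord slope over $[a_2+4h,a_2+5h]$ is at least $\frac13-C\varepsilon/h$. By (12), that slope equals $\frac13(1-\theta)(1+\sigma_2^+)+O(\varepsilon/h)$. As $1+\sigma_2^+\ge0$, we get $\sigma_2^+\ge-C\varepsilon/h$.

Consequently $e$ varies by $O(\varepsilon)$ over the outer points of each window. By (13), so does $L_j$. Subtracting the two lines of (13), and using $w_{j-1}-w_j=\frac13$, gives

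$$
F_{\mathcal G}(s)=s+O(\varepsilon)\quad\text{at every outer point.} \tag{14}
$$

**Step 4: Dimension Forces Curvature.** Costa's theorem [22] states that the entropy power of $Z+\sqrt\tau G$ in $\mathbb R^d$ is concave in $\tau$. For the conditioned law, this entropy power is $\tau e^{2F_{\mathcal G}(1/\tau)/d}$. Its perspective $s\mapsto e^{2F_{\mathcal G}(s)/d}$ is therefore concave, and equals $1$ at zero. Hence

$$
\Gamma(s)=\frac d{2s}\big(e^{2F_{\mathcal G}(s)/d}-1\big)
$$

is nonincreasing. At the outer points, (14) gives

$$
\Gamma(s)=1+\frac sd+O\Big(\frac\varepsilon n+\frac{n^2}{d^2}\Big).
$$

The points $a_1+4h$ and $a_2-4h$ are at least $\eta n/5$ apart. Comparing them gives $\eta n/(5d)\le C\varepsilon/n+Cn^2/d^2$. Since $n/d\le n^{-1/2}$, we conclude that $\varepsilon\ge c_1n^2/d$. ∎

### B.6 Proof of Theorem 3.2 (Unavoidable Compression Penalty)

**Step 1: The Averaged Curves.** For the cube law $\gamma$, symmetry gives $k_z=F_\gamma$ for every $z$. A random sign has mutual information $u/2+O(u^2)$ at signal-to-noise ratio $u$, so $F_\gamma(s)=s+O(s^2/D)$. Lemmas B.3 and B.4 give

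$$
\bar F_\gamma=\Psi+O\big(n^2/D+\sqrt ne^{-cK^2}+n^{-10}\big)\quad\text{on }T.
$$

Note that $\sqrt ne^{-cK^2}=\sqrt n\,(2+d/n^{3/2})^{-cK_0^2}$. We can therefore choose $K_0$, and the constant in $D\ge Cd$, so that all error terms here and in Proposition B.6 total at most $\frac12c_1n^2/d$. Then every map $E:\mathbb R^D\to\mathbb R^d$ satisfies

$$
\|\bar F_\gamma-\bar F_{E_\#\gamma}\|_*\ge\tfrac12c_1n^2/d. \tag{15}
$$

**Step 2: One Code for the Whole Family.** Draw independent $x_u\sim\gamma$, and let $\mu$ be the law of $x_U$. Fix a map $E$ and $s\in T$. In the identity

$$
I(U;Y)=I(\mathbf 1_{U=u};Y)+(1-p_u)\,I(U;Y\mid U\ne u),
$$

the last term does not depend on $x_u$. Changing $x_u$ thus changes $F_{E_\#\mu}(s)$ by at most the binary entropy of $p_u$, which is at most $2np_u$. Since $\sum p_u^2\le e^{-a_1}$, the bounded differences inequality gives

$$
\mathbb P\Big(\big|F_{E_\#\mu}(s)-\bar F_{E_\#\gamma}(s)\big|>n^{-10}\Big)\le2\exp\Big(-\frac{e^{a_1}}{2n^{22}}\Big).
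$$

Here $e^{a_1}\ge N^{1-3\eta/4}$. Take a union bound over the $24$ points of $T$, for the identity map and for the at most $\exp(N^{1-\eta})$ maps that cover $\mathcal E$. With probability tending to one, all these deviations are at most $n^{-10}$. Fix such a code.

Suppose $E$ is within $1/N$ of a covering map $E'$. Apply (6) to the input $(E(X),E'(X))$ and the matrices $[(1-t)I,\ tI]$ for $0\le t\le1$. Cauchy–Schwarz and $s\,\mathrm{MMSE}\le d$ give

$$
|F_{E_\#\mu}(s)-F_{E'_\#\mu}(s)|\le\sqrt{2sd}/N.
$$

On $T$, these errors are $o(n^2/d)$. By (15), every $E\in\mathcal E$ satisfies $\|f\|_*\ge cn^2/d$.

**Step 3: Return to Fisher Geometry.** On each interval $[a_j-5h,a_j+5h]$ we have $s\ge n/5$. Taylor expansion at $a_j$ gives

$$
\|f\|_*\le C\frac hn\sup|sf'|,\qquad \|f\|_*\le C\frac{h^2}{n^2}\sup|s^2f''|.
$$

Since $h=K_0\sqrt{n\ell}$, it follows that

$$
\sup|sf'|\ge\frac{c\,n^{5/2}}{d\sqrt\ell},\qquad \sup|s^2f''|\ge\frac{c\,n^3}{d\,\ell}.
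$$

The second inequality is the claim about denoising resistance. The bounds on $\Delta_{\mathcal I}$ and $\Delta_{\mathcal R}$ follow from (2). ∎
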